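\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newcommand{\dem}{\noindent{\bf Proof. }}
\newcommand{\fdem}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathbb M}
\newcommand{\Sp}{\mathbb S}
\newcommand{\D}{\mathcal D}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bt}{\boldsymbol{\tau}}

\begin{document}

\begin{center}
\textit{\textbf{\Large Inverse theorems for multivariate moving maxima\\[1mm] and moving averages}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent\textbf{Abstract:} We determine when regular variation passes from a sum $\sum A_k\bZ_k$ back to its independent and identically distributed innovations. The $A_k$ are square matrices, not necessarily commuting, which satisfy a standard summability condition and one of which is invertible. Regular variation always passes back outside a set of levels of logarithmic density zero if and only if every operator in a one-parameter family on the sphere is injective. For simultaneously diagonalisable matrices no levels need be excluded and the criterion is explicit. From this we obtain the exact converses of the two limit theorems for M5 processes. For general matrices, we show that the exceptional levels cannot be removed in dimension four, and that the problem is undecidable in dimension ten.}

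\section{Introduction}

The M5 processes of Ferreira (2011) extend the M4 processes of Smith and Weissman (1996) by taking as innovations random vectors with an arbitrary copula. Their limit theory assumes that this copula lies in a domain of max-attraction. Since the innovations are not observed, one would like to know whether the assumption follows from the behaviour of the process itself. The large values of an M5 process come from one large innovation multiplied by a diagonal matrix. The same mechanism, with general matrices, drives vector moving averages, and we study the question for both models.

Starting from independent vectors $\bZ_{l,n}$ with copula $C_\bZ$ and standard Fr\'echet margins, the M5 process is
\begin{equation}\label{m5}
Y_{n,j}=\max_{l\ge1}\,\max_{-\infty<k<\infty}a_{l,k,j}Z_{l,n-k,j},\qquad j=1,\dots,d,
\end{equation}
where $a_{l,k,j}\ge0$ and $\sum_{l,k}a_{l,k,j}=1$ for each $j$. For moving averages we fix $\alpha>0$ and real $d\times d$ matrices $A_1,A_2,\dots$ such that
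\begin{equation}\label{hyp}
A_1\text{ is invertible},\qquad \sum_k\|A_k\|^\delta<\infty\quad\text{for some }0<\delta<\min(\alpha,1).
\end{equation}
Finite families are included. With independent copies $\bZ_k$ of a vector $\bZ$, we put
\begin{equation}\label{sum}
\bX=\sum_kA_k\bZ_k,
\end{equation}
whenever the series converges almost surely.

Let $\M$ be the set of measures on $\R^d\setminus\{0\}$ that are finite outside each neighbourhood of $0$. Convergence in $\M$ is tested on bounded continuous functions vanishing near $0$, and is metrisable (Hult and Lindskog, 2006). A measure $\mu\in\M$ is \emph{homogeneous} if $\mu(cB)=c^{-\alpha}\mu(B)$ for all $c>0$. A vector $\bX$ is \emph{regularly varying} if
\begin{equation}\label{rv}
P(\bX/x\in\cdot)/V(x)\longrightarrow\mu,\qquad x\to\infty,
\end{equation}
for a homogeneous $\mu\ne0$ and a function $V$, regularly varying with index $-\alpha$, which we take continuous and decreasing. It is \emph{regularly varying in density} if (\ref{rv}) holds as $x\to\infty$ outside a set $E$ with $\int_{E\cap[1,L]}dx/x=o(\log L)$.

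We say that $(A_k)$ has the \emph{inverse property} if $\bZ$ is regularly varying whenever $\bX$ is, whatever the law of $\bZ$. It has the \emph{weak inverse property} if $\bZ$ is regularly varying in density whenever $\bX$ is regularly varying.

The passage from $\bZ$ to $\bX$ is classical (Resnick, 1987; Hult and Samorodnitsky, 2008). For positive scalars $A_k$, Jacobsen {\it et al.} (2009) showed that the inverse property amounts to $\sum_kA_k^{\alpha+i\theta}\neq0$ for all real $\theta$. Damek {\it et al.} (2014) proved it for diagonal matrices whose multivariate Mellin transforms have no zeros, and for finite sums with one dominant matrix. In their Section 5 they leave the general non-diagonal problem open. The reduction to an equation for measures, which we carry out in the second section, and the use of log-periodic counterexamples come from these two papers.

In the third section we prove a necessary and sufficient condition for the weak inverse property, valid for every family satisfying (\ref{hyp}). The Mellin transform is replaced by an operator acting on measures on the sphere.

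In the fourth section we show that the two properties coincide for simultaneously diagonalisable matrices, and we give the condition in terms of the eigenvalues. The fifth section applies this to the M5 process.

Finally, we show that neither of these improvements extends to all matrices. The two properties differ in dimension four, and no algorithm decides either of them in dimension ten.

\section{Tail limits of the innovations}

We write a nonzero vector as $z=e^ty$, with $t\in\R$ and $y$ in the Euclidean unit sphere $\Sp$. Signed and complex measures are evaluated on sets bounded away from $0$. For such a measure $\eta$, let $[A]\eta$ be its image under the matrix $A$, discarding the mass sent to $0$. Put
\[
\|\eta\|=\sup_{r>0}r^\alpha|\eta|(|z|>r),\qquad T\eta=\sum_k[A_k]\eta,\qquad \Delta_s\eta=e^{\alpha s}\eta(e^s\,\cdot).
\]
Then $\|[A]\eta\|\le\|A\|^\alpha\|\eta\|$, and $T$ commutes with the flow $\Delta_s$. We denote by $\D$ the space of complex measures $\eta$ such that $|\eta|\le\nu_0$ for some homogeneous $\nu_0$.

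A homogeneous measure has the form $\nu_0=e^{-\alpha t}dt\,m(dy)$ with $m$ finite, and $\Delta_s$ replaces a density $f(t,y)$ with respect to $\nu_0$ by $f(t+s,y)$. For uniformly bounded densities, convergence of the measures is weak$^*$ convergence of the densities. The operator $T$ is continuous for this convergence, since $\sum_k|\phi\circ A_k|$ is $\nu_0$-integrable for every test function $\phi$.

\begin{pro}\label{p21}
Assume (\ref{hyp}), let $V$ be as above and put $\nu_x=P(\bZ/x\in\cdot)/V(x)$.
\begin{itemize}
\item[(a)] If (\ref{rv}) holds, then $P(|\bZ|>x)=O(V(x))$.
\item[(b)] If $P(|\bZ|>x)=O(V(x))$, then (\ref{sum}) converges and $\{\nu_x:x\ge1\}$ is relatively compact in $\M$. Moreover, if $x_i\to\infty$ and $\nu_{x_i}\to\nu$, then $P(\bX/x_i\in\cdot)/V(x_i)\to T\nu$.
\end{itemize}
\end{pro}

\dem The vectors $A_1\bZ_1$ and $\bX-A_1\bZ_1$ are independent, so $P(|A_1\bZ|>2x)\le2P(|\bX|>x)$ for large $x$. This gives (a).

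In (b), Potter's bounds show that $\sup_{x\ge1}\nu_x(|z|>r)$ is finite and tends to $0$ as $r\to\infty$. This gives relative compactness, and every limit has $\|\nu\|<\infty$. The variable $|\bZ|$ is stochastically smaller than one whose tail is equivalent to $CV$. By Lemma 4.24 in Resnick (1987), the variables $R_n=\sum_{k>n}\|A_k\||\bZ_k|$ are therefore finite, with
\[
\limsup_{x\to\infty}P(R_n>rx)/V(x)\le Cr^{-\alpha}\sum_{k>n}\|A_k\|^\alpha,\qquad n\ge0,\ r>0.
\]
Let $\phi$ be bounded, Lipschitz and zero on $\{|z|\le c\}$, and let $\varepsilon<c$. The event that two of $|A_1\bZ_1|,\dots,|A_n\bZ_n|$ exceed $\varepsilon x/n$ has probability $O(V(x)^2)$. Outside it, the difference $|\phi(\bX/x)-\sum_{k\le n}\phi(A_k\bZ_k/x)|$ is at most $2\|\phi\|_\infty$. It is at most $2\varepsilon\,{\rm Lip}(\phi)$ if also $R_n\le\varepsilon x$, and it is zero if $R_0\le cx$. Hence
\[
\limsup_{x\to\infty}\Big|\frac{E\phi(\bX/x)}{V(x)}-\sum_{k\le n}\int\phi\circ A_k\,d\nu_x\Big|\le C_\phi\Big(\varepsilon+\varepsilon^{-\alpha}\sum_{k>n}\|A_k\|^\alpha\Big).
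\]
Take $x=x_i$, then let $n\to\infty$ and $\varepsilon\to0$. \fdem

We call the measures $\nu$ in (b) the \emph{tail limits} of $\bZ$. Under the hypothesis of (b), relation (\ref{rv}) holds exactly when all tail limits satisfy $T\nu=\mu$. Two distinct solutions of this equation cannot be proportional. So if two of them are reached through a given set of levels, no normalisation makes $P(\bZ/x\in\cdot)$ converge to a nonzero limit along that set.

Since the terms of $T\nu$ are positive, every solution $\nu\in\M$ of $T\nu=\mu$ satisfies
\begin{equation}\label{dom}
\nu\le[A_1^{-1}]\mu .
\end{equation}
Thus all solutions have bounded densities with respect to a single homogeneous measure. This is what will allow us to treat matrices that do not commute.

\begin{pro}\label{p22}
Under (\ref{hyp}), the inverse property holds if and only if $T$ is injective on $\D$.
\end{pro}

\dem Suppose that $T$ is injective on $\D$ and that $\bX$ satisfies (\ref{rv}). By (\ref{dom}), the equation $T\nu=\mu$ has only one solution. This solution is nonzero and fixed by the flow, and $\nu_x$ converges to it.

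Conversely, suppose that $T$ is not injective. Taking a real or imaginary part, we find a homogeneous $\nu_0$ and a real function $g$ with $|g|\le1$, $g\nu_0\ne0$ and $T(g\nu_0)=0$. Put
\[
\tilde g(t,y)=\sum_{n\ge2}\Big(1-\frac{|t-n^3|}{n}\Big)^{+}g(t-n^3,y).
\]
Let $\bZ$ have law $c(1+\tilde g)\nu_0$ on $\{t>0\}$, with $c$ the normalising constant, and take $V(x)=cx^{-\alpha}$. On $\{t>-s\}$, the density of $\nu_{e^s}$ is $1+\tilde g(t+s,y)$. For bounded $t$ and large $s$, the function $\tilde g(t+s,y)$ is uniformly close to a translate of $g$ multiplied by a constant in $[0,1]$. Hence every tail limit has image $T\nu_0\ne0$, and $\bX$ is regularly varying. Both $\nu_0$ and $(1+g)\nu_0$ are tail limits, so $\bZ$ is not regularly varying. \fdem

In particular, the inverse property holds if $\sum_{k\ge2}\|A_1^{-1}A_k\|^\alpha<1$, because $[A_1^{-1}]T$ then differs from the identity by an operator of norm less than one. This is the situation of one dominant matrix considered by Damek {\it et al.} (2014).

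\section{The inverse theorem for general matrices}

For $\theta\in\R$, define an operator $T_\theta$ on the finite complex measures on $\Sp$ by
\[
\int h\,d(T_\theta\sigma)=\sum_k\int_\Sp|A_ky|^{\alpha+i\theta}\,h\Big(\frac{A_ky}{|A_ky|}\Big)\,\sigma(dy),
\]
where terms with $A_ky=0$ are omitted. Let $\D_\theta\subset\D$ be the space of measures $e^{-(\alpha+i\theta)t}dt\,\sigma(dy)$. A change of variable gives
\[
T\big(e^{-(\alpha+i\theta)t}dt\,\sigma(dy)\big)=e^{-(\alpha+i\theta)t}dt\,(T_\theta\sigma)(dy),
\]
so $T_\theta$ is the restriction of $T$ to $\D_\theta$.

\begin{teo}\label{t31}
Under (\ref{hyp}), the weak inverse property holds if and only if $T_\theta$ is injective for every $\theta\in\R$. In that case, if $\bX$ satisfies (\ref{rv}), then $P(\bZ/x\in\cdot)/V(x)$ converges, outside a set of logarithmic density zero, to the unique homogeneous solution of $T\nu=\mu$.
\end{teo}

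\dem Suppose first that $T_\theta\sigma=0$ with $\sigma\ne0$. If $\theta=0$ we take $\sigma$ real. Put $\eta=e^{-(\alpha+i\theta)t}dt\,\sigma(dy)$, so that $|\eta|$ is homogeneous. Let $\bZ$ have law
\[
c\,\big(|\eta|+\cos(\log(1+t))\,{\rm Re}\,\eta\big)\quad\text{on }\{t>0\},
\]
and take $V(x)=cx^{-\alpha}$. A tail limit along levels $e^{s_i}$ has the form $|\eta|+{\rm Re}(b\eta)$, where $|b|=\lim|\cos\log(1+s_i)|$ and $b$ is real if $\theta=0$. All these measures have the same nonzero image, so $\bX$ is regularly varying. The set of $s$ where $|\cos\log(1+s)|<1/4$ and the set where it exceeds $1/2$ both have positive upper density. Hence two distinct tail limits are reached outside any set of logarithmic density zero, and the weak inverse property fails.

Suppose now that every $T_\theta$ is injective and that (\ref{rv}) holds. Let $\mathcal K=\{\nu\in\M:T\nu=\mu\}$ and $\nu_0=[A_1^{-1}]\mu=e^{-\alpha t}dt\,m(dy)$. By (\ref{dom}), each $\nu\in\mathcal K$ equals $f_\nu\nu_0$ with $0\le f_\nu\le1$. Thus $\mathcal K$ is a compact metric space on which $\Delta_s$ is a continuous flow.

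Let $Q$ be an invariant probability on $\mathcal K$. Its barycentre $\nu_*$ is a homogeneous element of $\mathcal K$, and it is the only one because $T_0$ is injective. We shall prove that $Q$ is the point mass at $\nu_*$.

Let $U_sH=H\circ\Delta_s$ be the unitary group of the flow on the separable space $L^2(Q)$. Define a contraction $J:L^1(dt\,dm)\to L^2(Q)$ by
\[
(Ju)(\nu)=\iint u\,(f_\nu-f_{\nu_*})\,dt\,dm .
\]
A bounded operator from $L^1$ to a Hilbert space has a bounded kernel (Diestel and Uhl, 1977, Chapter III). So $Ju=\iint u(t,y)G(t,y)\,dt\,m(dy)$, where $G$ takes values in the unit ball of $L^2(Q)$. From $U_sJu=J(u(\cdot-s,\cdot))$ we get, for each $s$, that $U_sG(t,y)=G(t+s,y)$ almost everywhere. The function $U_{-t}G(t,y)$ is then invariant under translations in $t$, and so
\[
G(t,y)=U_tF(y)\quad\text{almost everywhere},
\]
for a bounded measurable $F:\Sp\to L^2(Q)$.

Take $h\in C(\Sp)$ and $\psi(t)=e^{-t^2}$. The function $|z|^\alpha\psi(\log|z|)h(z/|z|)$ is $\mu$-integrable. Integrating it against $T\nu=T\nu_*$ shows that $Ju_h=0$, where
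\[
u_h(t,y)=\sum_k|A_ky|^\alpha\,\psi(t+\log|A_ky|)\,h\Big(\frac{A_ky}{|A_ky|}\Big).
\]
By the spectral theorem, $L^2(Q)$ is a countable orthogonal sum of spaces $L^2(\R,\kappa)$, with $\kappa$ a finite measure, on which $U_t$ is multiplication by $e^{-i\theta t}$. The component of $F$ in one of them is a function $\gamma(\theta,y)$ in $L^2(\kappa\otimes m)$. The corresponding component of $Ju_h=0$ says that, for $\kappa$-almost every $\theta$,
\[
0=\iint u_h(t,y)e^{-i\theta t}\gamma(\theta,y)\,dt\,m(dy)
=\sqrt\pi\,e^{-\theta^2/4}\int h\,dT_\theta\big(\gamma(\theta,\cdot)m\big).
\]
Let $h$ run through a countable dense set. For almost every $\theta$, the measure $\gamma(\theta,\cdot)m$ is finite and is annihilated by $T_\theta$, so it is zero. Therefore $F=0$ and $J=0$, which means that $\nu=\nu_*$ for $Q$-almost every $\nu$.

It remains to return to $\bZ$. Let $Q_L$ be the law of $\nu_{e^s}$ when $s$ is uniform on $[0,L]$. By Proposition \ref{p21} these laws are tight, and their limits as $L\to\infty$ are carried by $\mathcal K$. The limits are invariant, because $\nu_{e^{s+a}}=c_s\Delta_a\nu_{e^s}$ with $c_s\to1$, by the regular variation of $V$. Hence $Q_L$ converges to the point mass at $\nu_*$. For a bounded metric on $\M$ this reads
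\[
\frac1L\int_0^L{\rm dist}(\nu_{e^s},\nu_*)\,ds\longrightarrow0 .
\]
By the Koopman--von Neumann lemma, the integrand tends to zero outside a set of $s$ of density zero. \fdem

For $d=1$ the eigenvalues of $T_\theta$ are $\sum_k|A_k|^{\alpha+i\theta}$ and $\sum_k{\rm sign}(A_k)|A_k|^{\alpha+i\theta}$, and we recover the conditions of Jacobsen {\it et al.} (2009) and Damek {\it et al.} (2014).

To remove the exceptional levels in particular cases we use Wiener's theorem (Rudin, 1991, Theorem 9.3). The spectrum of a bounded continuous function $u$ on $\R$ is the support of its distributional Fourier transform, and it is empty only if $u=0$. The theorem implies that, if $\sum|c_k|<\infty$ and $\sum_kc_ku(s+s_k)=0$ for all $s$, then $\sum_kc_ke^{i\theta s_k}$ vanishes on the spectrum of $u$.

Consider for instance similarities $A_k=r_kO_k$, with $r_k\ge0$ and $O_k$ orthogonal. Let $h_l$ be the column vector formed by a real orthonormal basis of the spherical harmonics of degree $l$, and define $\pi_l$ by $h_l(Oy)=\pi_l(O)h_l(y)$.

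\begin{pro}
For similarities satisfying (\ref{hyp}), each of the two inverse properties is equivalent to $\det\sum_kr_k^{\alpha+i\theta}\pi_l(O_k)\ne0$ for all $l\ge0$ and $\theta\in\R$.
\end{pro}

\dem This matrix is the action of $T_\theta$ on harmonic densities of degree $l$, so the condition is necessary. Suppose that it holds and that $T\eta=0$ with $\eta\in\D$. For $\psi\in C_c(\R)$, the bounded function $u(s)=\int|z|^\alpha\psi(s+\log|z|)h_l(z/|z|)\,d\eta$ satisfies
\[
\sum_kr_k^\alpha\pi_l(O_k)u(s+\log r_k)=0.
\]
Translations commute, so we may multiply this system by its adjugate. Each entry of $u$ then solves a scalar equation whose symbol is the determinant. Hence $u=0$ for all $l$ and $\psi$, so $\eta=0$, and Proposition \ref{p22} applies. \fdem

\section{The inverse theorem for diagonalisable matrices}

In this section the $A_k$ are simultaneously diagonalisable over $\C$. After a real change of basis we have $\R^d=\mathbb K_1\times\dots\times\mathbb K_q$, where each $\mathbb K_j$ is $\R$ or $\C$, and
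\[
A_kz=(a_{k,1}z_1,\dots,a_{k,q}z_q).
\]
For a nonempty $S\subset\{1,\dots,q\}$, let $O_S$ be the set of vectors whose nonzero coordinates are exactly those in $S$. Let $K_S$ be the set of $k$ such that $a_{k,j}\ne0$ for all $j\in S$. Divide $K_S$ into \emph{classes}, putting two indices together when their vectors $(|a_{k,j}|)_{j\in S}$ are proportional. For $k$ in a class $R$ we can write $|a_{k,j}|=r_kv_{R,j}$, $j\in S$, with $r_k=\max_{j\in S}|a_{k,j}|$.

We call $S$ \emph{resonant at $\theta$} if, for some character $\chi(z)=\prod_{j\in S}(z_j/|z_j|)^{n_j}$ with integers $n_j$,
\begin{equation}\label{res}
b_R(\chi,\theta):=\sum_{k\in R}\chi(a_k)\,r_k^{\alpha+i\theta}=0\qquad\text{for every class }R.
\end{equation}
We call $S$ \emph{resonant} if this happens for some real $\theta$. The case $K_S=\emptyset$ is included.

\begin{pro}\label{p41}
Assume only that $\sum_k\|A_k\|^\alpha<\infty$.
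\begin{itemize}
\item[(a)] Let $\|\eta\|<\infty$ and $T\eta=0$. If $S$ is maximal among the sets for which the restriction $\eta_S$ of $\eta$ to $O_S$ is nonzero, then $S$ is resonant.
\item[(b)] If $S$ is resonant at $\theta$, there is a nonzero $\eta\in\D_\theta$, carried by $O_S$, with $T\eta=0$. When $|S|\ge2$, its image under each coordinate $z_j$ vanishes. When the $A_k$ are diagonal and nonnegative, it can be taken on $[0,\infty)^d$.
\end{itemize}
\end{pro}

\dem (a) By maximality, restricting $T\eta=0$ to $O_S$ gives $\sum_{k\in K_S}[A_k]\eta_S=0$. Suppose that $S$ is not resonant. Fix $j_0\in S$, a character $\chi$ and a complex function $\psi\in C_c(\R)$. For $w$ in the convex set
\[
\Omega=\Big\{w\in\C^S:\ {\rm Re}\,w_j>0,\ \sum_jw_j=\alpha\Big\}
\]
define
\[
u_w(s)=\int\chi(z)\,\psi(s+\log|z_{j_0}|)\prod_{j\in S}|z_j|^{w_j}\,\eta_S(dz).
\]
If ${\rm Re}\,w_{j_0}\ge\varepsilon>0$, the product has modulus at most $|z_{j_0}|^\varepsilon|z|^{\alpha-\varepsilon}$. On the support of the integrand $|z_{j_0}|$ is of order $e^{-s}$, and $\int_{|z|>r}|z|^{\alpha-\varepsilon}d|\eta|\le C_\varepsilon r^{-\varepsilon}$. So $u_w(s)$ is bounded in $s$, locally uniformly in $w$. It is continuous in $s$ and holomorphic in $w\in\Omega$. The equation for $\eta_S$ gives
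\[
\sum_{k\in K_S}\chi(a_k)\prod_{j\in S}|a_{k,j}|^{w_j}\;u_w(s+\log|a_{k,j_0}|)=0,
\]
and the symbol of this equation is the continuous function
\[
M(w,\theta)=\sum_Rb_R(\chi,\theta)\,v_{R,j_0}^{i\theta}\prod_{j\in S}v_{R,j}^{w_j}.
\]
Fix $\theta_0$. For a fixed ${\rm Re}\,w$, the function $M(w,\theta_0)$ is an absolutely convergent series of characters of ${\rm Im}\,w$, which ranges over the hyperplane $\sum_j{\rm Im}\,w_j=0$. These characters are distinct, since no two vectors $v_R$ are proportional. Some coefficient is nonzero, since $S$ is not resonant. Hence $M$ has no zeros on $\Omega'\times I$, for some nonempty relatively open $\Omega'\subset\Omega$ and some open interval $I\ni\theta_0$.

Let $\varphi$ be a Schwartz function with spectrum in $I$. By Wiener's theorem, $u_w*\varphi=0$ for $w\in\Omega'$, and by analytic continuation this holds for all $w\in\Omega$. Thus $\theta_0$ is in the spectrum of no $u_w$. As $\theta_0$ is arbitrary, $u_w=0$ for all $w$, $\chi$ and $\psi$.

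We may replace $\psi(t)$ by $e^{ict}\psi(t)$ for any real $c$. It follows that the finite measure $\psi(\log|z_{j_0}|)\prod_j|z_j|^{\alpha/|S|}\eta_S(dz)$ annihilates every character of the multiplicative group $O_S$. Hence $\eta_S=0$, a contradiction.

(b) Parametrise the points of $O_S$ whose nonzero coordinates have equal modulus by $z_j=e^t\omega_j$, $|\omega_j|=1$. Put $\eta^0=\overline{\chi(\omega)}\,e^{-(\alpha+i\theta)t}dt\,d\omega$, with $d\omega$ the Haar measure. For nonnegative diagonal matrices use instead the point mass at $\omega=(1,\dots,1)$. For $k\in R$ we have
\[
[A_k]\eta^0=\chi(a_k)\,r_k^{\alpha+i\theta}\,[{\rm diag}(v_R)]\eta^0,
\]
so (\ref{res}) gives $\sum_{k\in K_S}[A_k]\eta^0=0$. Let $D_j$ be the matrix which doubles coordinate $j$, and put $\eta=\prod_{j\in S}(1-[D_j])\eta^0$. If $k\notin K_S$, then $A_kD_j=A_k$ for some $j\in S$, so $[A_k]\eta=0$. Hence $T\eta=0$. The same argument shows that the coordinate images vanish when $|S|\ge2$. Lastly $\eta\ne0$, because a $D_j$-invariant measure of finite norm has no mass on $\{z_j\ne0\}$. \fdem

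\begin{teo}\label{t42}
For simultaneously diagonalisable matrices satisfying (\ref{hyp}), the inverse property and the weak inverse property are both equivalent to the absence of resonant sets.
\end{teo}

\dem If no set is resonant, then $T$ is injective on $\D$ by Proposition \ref{p41}(a), and Proposition \ref{p22} gives the inverse property. Otherwise Proposition \ref{p41}(b) and Theorem \ref{t31} show that even the weak property fails. \fdem

Suppose that the nonzero $A_k$ are diagonal with positive diagonal entries. Multiplying (\ref{res}) by $v_{R,j}^{\alpha+i\theta}$ and summing over $R$, we see that $\{j\}$ is resonant for every element $j$ of a resonant set. The inverse property is then equivalent to
\[
\sum_ka_{k,j}^{\alpha+i\theta}\ne0\qquad\text{for all }\theta\in\R,\ j=1,\dots,d.
\]
That is, it holds for the vector exactly when it holds for each coordinate. Zeros of the multivariate Mellin transform play no role. For example, the pair $I$, ${\rm diag}(1,2)$ has the inverse property, although $\sum_ka_{k,1}^\alpha a_{k,2}^{i\theta}=1+2^{i\theta}$ has zeros.

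We can also settle the moving averages of order one with invertible coefficients, commuting or not.

\begin{pro}
Let $\bX=A_1\bZ_1+A_2\bZ_2$ with $A_1$ and $A_2$ invertible. Each inverse property holds if and only if $-1$ is not in the multiplicative group generated by the eigenvalues of modulus one of $B=A_1^{-1}A_2$.
\end{pro}

\dem The equation $T\eta=0$, $\eta\in\D$, reads $[B]\eta=-\eta$, so $|\eta|$ is $B$-invariant. If the sets $B^nW$, $n\in\mathbb Z$, are disjoint, then
\[
\int_W\#\{n:|B^nz|>r\}\,d|\eta|\le|\eta|(|z|>r)<\infty\qquad\text{for all }r>0.
\]
No nonzero vector has $B^nz\to0$ in both directions of time, so $|\eta|(W)=0$. By the recurrence theorem, almost every point is recurrent. By the Jordan form, recurrent points lie in the real span of the eigenvectors with eigenvalues $\lambda_j$ of modulus one. On that subspace the pair $I,B$ is diagonalisable, there is a single class, and (\ref{res}) reads $1+\prod_j\lambda_j^{n_j}=0$. We conclude as in Theorem \ref{t42}. \fdem

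\section{Domains of max-attraction of the M5 process}

We return to (\ref{m5}). Let ${\bf M}_n$ be the vector of componentwise maxima of ${\bf Y}_1,\dots,{\bf Y}_n$, and $\hat{\bf M}_n$ that of $n$ independent copies of ${\bf Y}_1$. Ferreira (2011, Propositions 2.1 and 2.2) proved that $\hat{\bf M}_n/n$ and ${\bf M}_n/n$ converge in distribution when $C_\bZ$ is positive lower orthant dependent and lies in a domain of max-attraction.

Put ${\bf a}_{l,k}=(a_{l,k,j})_j$ and ${\bf b}_l=(\max_ka_{l,k,j})_j$. We regard these vectors as diagonal matrices and take $\alpha=1$. Condition (\ref{res}) then says that $\sum_{k\in R}r_k^{1+i\theta}=0$ in every class. Assumption (\ref{hyp}) is not needed in this section.

\begin{teo}
Fix the coefficients in (\ref{m5}).
\begin{itemize}
\item[(a)] Convergence in distribution of $\hat{\bf M}_n/n$ forces $C_\bZ$ to lie in a domain of max-attraction if and only if the family $\{{\bf a}_{l,k}\}$ has no resonant set with at least two elements.
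\item[(b)] The same statement holds for ${\bf M}_n/n$ and the family $\{{\bf b}_l\}$.
\end{itemize}
When the implication fails, it fails for a positive lower orthant dependent copula.
\end{teo}

\dem Let $\nu_n=nP(\bZ/n\in\cdot)$ and
\[
\ell_n({\bf x})=\nu_n\{z:\max_jx_jz_j>1\}=n\big(1-C_\bZ(e^{-x_1/n},\dots,e^{-x_d/n})\big).
\]
Then $\ell_n({\bf 0})=0$ and $|\ell_n({\bf x})-\ell_n({\bf x}')|\le\sum_j|x_j-x_j'|$. With componentwise operations, $\bt>{\bf 0}$ and ${\bf b}^{(n)}_{l,m}=\max_{1\le i\le n}{\bf a}_{l,i-m}$, we have
\[
P(\hat{\bf M}_n\le n/\bt)=\prod_{l,k}\Big(1-\frac{\ell_n({\bf a}_{l,k}\bt)}n\Big)^n,\qquad
P({\bf M}_n\le n/\bt)=\prod_{l,m}\Big(1-\frac{\ell_n({\bf b}^{(n)}_{l,m}\bt)}n\Big).
\]
In each product the subtracted terms are uniformly $O(1/n)$, and their total, with multiplicity, is at most $\sum_j\tau_j$. We claim that
\begin{equation}\label{exp}
\begin{split}
-\log P(\hat{\bf M}_n\le n/\bt)&=\sum_{l,k}\ell_n({\bf a}_{l,k}\bt)+o(1),\\
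-\log P({\bf M}_n\le n/\bt)&=\sum_l\ell_n({\bf b}_l\bt)+o(1).
\end{split}
\end{equation}
The first relation is immediate. For the second we compare $n^{-1}\sum_{l,m}\ell_n({\bf b}^{(n)}_{l,m}\bt)$ with $\sum_l\ell_n({\bf b}_l\bt)$. If only finitely many coefficients are nonzero, then for each nonzero signature ${\bf b}^{(n)}_{l,m}={\bf b}_l$ for $n+O(1)$ values of $m$, and ${\bf b}^{(n)}_{l,m}={\bf 0}$ for all but $O(1)$ of the others. The difference is then $O(1/n)$. In general, deleting coefficients of total mass $\varepsilon$ changes both quantities by at most $\varepsilon\max_j\tau_j$, uniformly in $n$. This proves (\ref{exp}).

The sequence $\nu_n$ is relatively compact, and its limit points have margins $\nu(z_j>r)=1/r$. It converges exactly when $C_\bZ$ lies in a domain of max-attraction. Let $T$ be the operator of the family in (a) or in (b). Along a subsequence with $\nu_n\to\nu$, dominated convergence shows that the corresponding expression in (\ref{exp}) tends to $(T\nu)\{z:\max_j\tau_jz_j>1\}$. These values determine $T\nu$. So the maxima converge exactly when all limit points have the same image under $T$.

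Suppose that they converge and that no set with two or more elements is resonant. By Proposition \ref{p41}(a), the difference of two limit points is carried by the axes. Its margins vanish, so it is zero.

Suppose instead that $S$ is resonant at $\theta$, with $|S|\ge2$. If $K_S\neq\emptyset$ then $\theta\ne0$, and otherwise we may choose $\theta=1$. Take $\eta$ on $[0,\infty)^d$ from Proposition \ref{p41}(b). For small $\varepsilon>0$, add homogeneous mass on the axes to $\varepsilon|\eta|$ so as to obtain a homogeneous $\nu_0$ with margins $1/r$. The measure $\nu=\nu_0+\varepsilon\,{\rm Re}\,\eta$ is positive and has the same margins. Hence $F_\bZ(z)=\exp(-\nu([0,z]^c))$ is a max-infinitely divisible distribution function with standard Fr\'echet margins. It is positive lower orthant dependent, by the subadditivity of $\nu$. The limit points of $\nu_n$ are the measures $\nu_0+\varepsilon\,{\rm Re}(e^{is}\eta)$, $0\le s<2\pi$. They are distinct and all have image $T\nu_0$. \fdem

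The condition is rarely restrictive. It holds if the family contains a vector with positive entries none of whose ratios of two coordinates is shared by another member, since that vector is then alone in its class.

When the condition fails, the two limits of Ferreira (2011) can exist separately. Take $d=2$ and the same coefficients in both coordinates. For the single signature $(\frac14,\frac14,\frac12)$, the set $\{1,2\}$ is resonant at $\theta=\pi/\log2$ for $\{{\bf a}_{l,k}\}$, and is not resonant for $\{{\bf b}_l\}$. The proof then gives a $2$-dependent M5 process whose stationary distribution is max-stable, with exponent measure $T\nu_0$, while ${\bf M}_n/n$ has no limit. This process has no multivariate extremal index. For the three signatures $(\frac15)$, $(\frac15)$, $(\frac25,\frac15)$ the roles are exchanged: for a suitable copula ${\bf M}_n/n$ converges and $\hat{\bf M}_n/n$ does not.

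\section{The obstructions for non-commuting matrices}

In this section we show that Theorem \ref{t31} cannot in general be given the form of Theorem \ref{t42}. We first encode a system of equations for measures in a single operator $T$.

We work in $\R^n\times\R^2$, with points $(x,v)$. Let $\mathcal R$ be the ring of integer combinations of the operators $[A]$, where $A(x,v)=(Bx,cv)$ with $B$ invertible and $c>0$. Let $N_0$, $N_1$, $N_2$ be the operators induced by changing the sign of $x$, $v_1$, $v_2$, and $W$ the one induced by exchanging $v_1$ and $v_2$. These four operators commute with $\mathcal R$. The operators
\[
\Pi=\tfrac18(1-N_0)(1-N_1)(1+N_2),\qquad \Pi'=W\Pi W
\]
are idempotent, and $\Pi\Pi'=\Pi'\Pi=0$. We call $\eta$ \emph{odd} if $N_0\eta=-\eta$ and \emph{even} if $N_0\eta=\eta$.

\begin{pro}\label{p61}
Let $x_0\in\R^n\setminus\{0\}$ and $F,G\in\mathcal R$. There is a finite family of invertible matrices of order $n+2$ with the following property. For $\mathcal E=\D$, and for each $\mathcal E=\D_\theta$, its operator $T$ is injective on $\mathcal E$ if and only if the system
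\begin{equation}\label{sys}
\eta_1,\eta_2\in\Pi\mathcal E,\qquad\eta_1\text{ is carried by }\R x_0\times\R^2,\qquad G\eta_2=F\eta_1
\end{equation}
has only the zero solution. If $x_0$ and the matrices in $F$ and $G$ are rational, the family is rational and can be computed from them.
\end{pro}

\dem Let $R$ be the operator induced by the matrix which fixes $\R x_0\times\R^2$ and doubles its orthogonal complement. A measure of finite norm is fixed by $R$ exactly when it is carried by $\R x_0\times\R^2$. Put
\[
P=8\big\{(1-\Pi-\Pi')+(1-R)\Pi+(G\Pi'-FW\Pi)\big\}.
\]
The three summands take values in the ranges of the complementary idempotents $1-\Pi-\Pi'$, $\Pi$ and $\Pi'$. So $P\eta=0$ exactly when $\eta=\eta_1+W\eta_2$, where $\eta_1=\Pi\eta$ and $\eta_2=W\Pi'\eta$ solve (\ref{sys}). Such an $\eta$ is odd.

Write $P=P^+-P^-$, where $P^+$ and $P^-$ are finite sums of operators $[A]$, repetitions allowed. For a positive integer $L$,
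\[
T=P^++N_0P^-+L(1+N_0)
\]
is the operator of a finite family of invertible matrices. It commutes with $N_0$, and it equals $P$ on odd measures. On even measures it equals $2L+P^++P^-$, which is injective once $2L$ exceeds the sum of $\|A\|^\alpha$ over the terms of $P^+$ and $P^-$. Such an $L$ can be computed from an integer upper bound for $\alpha$. With this choice $T$ and $P$ have the same kernel. \fdem

Put $H=\{cx_0:c>0\}\times\R^2$. Since $\eta_1$ in (\ref{sys}) is odd, it is zero as soon as it vanishes on $H$. Note also that $\Pi\xi\ne0$ for every nonzero measure $\xi$ on the ray $\Lambda$ through $(x_0,(1,0))$.

\begin{teo}
For every $\alpha>0$ there is a finite family of invertible $4\times4$ matrices which has the weak inverse property and does not have the inverse property.
\end{teo}

\dem Take $n=2$ and $x_0=(1,0)$. Let $\rho_1$ and $\rho_2$ rotate $x$ by angles $\phi_1$ and $\phi_2$, with $\pi,\phi_1,\phi_2$ rationally independent. We use the same letters for the induced operators. Let $D=[2^{1/\alpha}I]$, so that $D/2$ is an isometry for $\|\cdot\|$. Put
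\[
p=\frac{1+\rho_1}2,\qquad\beta(\zeta)=\frac{1+2\zeta}{2+\zeta}.
\]
The Taylor coefficients of $\beta$ are summable, and $|\beta|=1$ on the unit circle. We apply Proposition \ref{p61} with
\[
F=(4+D)(1-\rho_1)^2,\qquad G=(4+D)-(1+D)(1+\rho_1)\rho_2.
\]
Since $4+D$ is invertible, the equation in (\ref{sys}) becomes
\begin{equation}\label{bl}
\big(1-\beta(D/2)\,p\,\rho_2\big)\eta_2=(1-\rho_1)^2\eta_1 .
\end{equation}

We need two estimates. Let $q_j$ be the sum of the absolute values of the coefficients of the polynomial $2^{-j}(1+\zeta)^j(1-\zeta)^2$. Then
\begin{equation}\label{qj}
\frac2{j+2}\le q_j\le\frac C{j+1}.
\end{equation}
The lower bound is obtained by evaluating at $\zeta=e^{is}$ with $\sin^2(s/2)=1/(j+2)$. For the upper bound, split the polynomial into two factors $2^{-k}(1+\zeta)^k(1-\zeta)$ with $k$ about $j/2$. The sum for such a factor is twice the largest binomial probability, which is $O((k+1)^{-1/2})$.

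Secondly, all Taylor coefficients of $\beta^j$ are bounded by $C(j+1)^{-1/3}$. This is a known property of Blaschke factors. Indeed $\beta(e^{is})=e^{i\Theta(s)}$ with $\Theta'(s)=3/(5+4\cos s)$, so $\Theta''$ and $\Theta'''$ have no common zero. Van der Corput's lemma (Stein, 1993, Chapter VIII) then gives the bound for $\int_0^{2\pi}e^{i(j\Theta(s)-ks)}ds$, uniformly in $k$.

We now show that (\ref{sys}) has only the zero solution in $\D_\theta$. On this space $\beta(D/2)$ is a scalar $b$ of modulus one. Suppose that $\eta_1(B)\ne0$ for a set $B\subset H$ bounded away from $0$. The sets $\rho_1^k\rho_2^jB$ are disjoint, so the numbers $c_j(k)=\eta_2(\rho_1^k\rho_2^jB)/\eta_1(B)$ are absolutely summable over $\mathbb Z^2$. For the series $c_j=\sum_kc_j(k)\zeta^k$, equation (\ref{bl}) says that
\[
c_j=b\,\frac{1+\zeta}2\,c_{j-1}+1_{\{j=0\}}(1-\zeta)^2 .
\]
For $j<0$ the $\ell^1$ norms of the $c_j$ are nonincreasing in $j$ and tend to $0$ as $j\to-\infty$, so they are zero. For $j\ge0$ the norm of $c_j$ is therefore $q_j$, and (\ref{qj}) contradicts summability. Hence $\eta_1=0$ and $\eta_2=b\,p\,\rho_2\eta_2$.

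Decompose $\eta_2$ into Fourier components under the rotations of $x$. The operator $b\,p\,\rho_2$ multiplies component $k$ by a number of modulus $|\cos(k\phi_1/2)|$, so this component vanishes for $k\ne0$. Component $0$ vanishes because $\eta_2$ is odd. Thus $\eta_2=0$, and Theorem \ref{t31} gives the weak inverse property.

It remains to find a nonzero solution in $\D$. Let $\xi_0=e^{-\alpha t}dt$ on the ray $\Lambda$, and let $\xi$ be its restriction to $0\le t<\alpha^{-1}\log2$. The measures $(D/2)^k\xi$ are restrictions of $\xi_0$ to disjoint intervals, so $|\beta(D/2)^j\xi|\le C(j+1)^{-1/3}\xi_0$. Put
\[
\eta_1=\Pi\xi\neq0,\qquad\eta_2=\sum_{j\ge0}\rho_2^{\,j}\,p^j(1-\rho_1)^2\,\Pi\,\beta(D/2)^j\xi .
\]
By (\ref{qj}), the $j$th term is dominated by a homogeneous measure of norm $O((j+1)^{-4/3})$. So the series converges and $\eta_2\in\Pi\D$. It satisfies (\ref{bl}) by telescoping, and Proposition \ref{p22} shows that the inverse property fails. \fdem

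For the last result we adapt the construction of Mihailova (1958) of subgroups of a product of two free groups. Free groups of rational rotations were used for a similar purpose by Blondel {\it et al.} (2005).

\begin{teo}
Fix $\alpha>0$. No algorithm decides whether a finite family of invertible $10\times10$ matrices with rational entries has the inverse property. The same is true of the weak inverse property.
\end{teo}

\dem There is a torsion-free group $\mathcal G=\langle a_1,\dots,a_r\mid\omega_1,\dots,\omega_s\rangle$ with unsolvable word problem (Collins and Miller, 1999). The rotations defined by the quaternions $1+2{\bf i}$ and $1+2{\bf j}$ generate a free group of rank two (Lubotzky {\it et al.}, 1986). Hence so do the rational unit quaternions $(1+2{\bf i})^2/5$ and $(1+2{\bf j})^2/5$. Inside this group we fix a copy $\mathbb F$ of the free group on $a_1,\dots,a_r,b$.

Given a word $w$ in the $a_i$, let $\Gamma$ be the group of pairs of unit quaternions generated by
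\[
(a_i,a_i),\qquad(b,b),\qquad(1,\omega_j),\qquad-(1,w^{-1}bwb^{-1}).
\]
We claim that $-(1,1)\in\Gamma$ if and only if $w=1$ in $\mathcal G$.

If $w=1$, then $w^{-1}bwb^{-1}$ is a product of conjugates of the $\omega_j^{\pm1}$. The generators of the first three kinds therefore produce $(1,w^{-1}bwb^{-1})$, and so $-(1,1)\in\Gamma$.

If $w\ne1$, it has infinite order. Let $\epsilon$ generate a group of order two. We can form the HNN extension of $\mathcal G\times\langle\epsilon\rangle$ with stable letter $b$ and relations $bwb^{-1}=\epsilon w$, $b\epsilon b^{-1}=\epsilon$. In it $\epsilon$ is central and nontrivial, since the base group embeds. Let $\pi$ be the natural homomorphism from $\mathbb F$ to this extension. As $-1\notin\mathbb F$, each element of $\Gamma$ is uniquely of the form $(-1)^c(u,u')$, with $c\in\{0,1\}$ and $u,u'\in\mathbb F$. The relation $\pi(u')=\epsilon^c\pi(u)$ holds for the generators, hence on $\Gamma$, and it fails for $-(1,1)$. This proves the claim.

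Let $\Gamma$ act on $x\in\mathbb H^2=\R^8$ by left multiplication, leaving $v$ fixed, and take $x_0=(1,1)$. The matrices are rational and orthogonal, and $-(1,1)$ induces $N_0$. Let $g_1,\dots,g_m$ list the identity, the generators and their inverses, and put $p=m^{-1}\sum_i[g_i]$. With $F=m$ and $G=m(1-p)$, Proposition \ref{p61} computes from $w$ a family of rational $10\times10$ matrices. The equation in (\ref{sys}) is
\[
(1-p)\eta_2=\eta_1 .
\]

Suppose that $w=1$. Some power $p^k$ gives weight at least $\varepsilon>0$ to each of $(1,1)$ and $-(1,1)$. On odd measures these contributions cancel, so there $p^k$ has norm at most $1-2\varepsilon$. Take $\eta_1=\Pi\xi_0$, with $\xi_0\neq 0$ homogeneous on $\Lambda$. Then $\eta_2=\sum_{j\ge0}p^j\eta_1$ converges in $\D_0$ and solves the equation. So $T_0$ is not injective, and both inverse properties fail.

Suppose that $w\ne1$, and consider a solution in $\D$. For $B\subset H$ bounded away from $0$, the set $\Gamma B$ is invariant and bounded away from $0$. Hence $\eta_1(\Gamma B)=((1-p)\eta_2)(\Gamma B)=0$. Since $-(1,1)\notin\Gamma$, only the identity of $\Gamma$ sends $x_0$ into $\R x_0$, so $\eta_1(\Gamma B)=\eta_1(B)$. Thus $\eta_1=0$ and $\eta_2=p\eta_2$.

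Let $\phi$ be continuous with compact support in $\R^{10}\setminus\{0\}$. The function $\Psi(g)=\int\phi\,d([g]\eta_2)$ is continuous on the compact closure $\overline\Gamma$ and satisfies $\Psi(g)=m^{-1}\sum_i\Psi(gg_i)$. By the maximum principle its real and imaginary parts are constant. The powers of the quaternion $b$ are dense in a circle containing $-1$, so $-(1,1)\in\overline\Gamma$. As $\eta_2$ is odd, $\Psi=0$. Hence $\eta_2=0$, and both inverse properties hold by Proposition \ref{p22}.

An algorithm for either property would therefore solve the word problem of $\mathcal G$. \fdem

We have not tried to minimise the dimensions in these two results. It remains open whether the two inverse properties agree in dimensions two and three. The case of random matrices with a continuous law, where the domination (\ref{dom}) is no longer available, is also left for further work.

\end{document}
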